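# The exponent 3/5 for inertial gradient algorithms with dry friction damping on convex functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Adly and Attouch introduced inertial proximal-gradient algorithms in which a dry friction term thresholds the velocity. For the friction $\phi=r\|\cdot\|$, we determine how fast this family can find a gradient of norm at most $\varepsilon$. The objective is a convex function with $L$-Lipschitz gradient on an infinite-dimensional Hilbert space, and the algorithm starts from rest. Set $\kappa=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap in values, or $\kappa=LR/\varepsilon$, where $R$ bounds the initial distance to a minimizer. For every friction level, every nonincreasing viscous damping, and every time step in a range containing the linear stability range of the undamped scheme, we construct a function that requires $c\kappa^{3/5}$ iterations. Without dry friction, the construction gives $c\kappa^{2/3}$. Conversely, we prove that the Nesterov-type algorithm with vanishing damping, whose analysis Adly and Attouch left open, needs only $O(\kappa^{3/5})$ iterations when $r=\varepsilon/2$ and its other parameters are suitably chosen. Within this family, dry friction therefore improves the worst-case exponent, but cannot reach the optimal first-order exponent $1/2$.

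Mathematics Subject Classifications: 37N40, 65K05, 68Q25, 90C25.

Key words and phrases: inertial methods; dry friction; Nesterov accelerated gradient method; gradient norm; lower complexity bounds.

## 1 Introduction and preliminary results

Let $\mathcal H$ be a real Hilbert space, and let $f:\mathcal H\to\mathbb R$ be convex and bounded from below, with $L$-Lipschitz gradient. In [1], Adly and Attouch derived several algorithms from the heavy ball system with dry friction
$$\text{(HBDF)}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\partial\phi(\dot x(t))+\nabla f(x(t))\ni0 .$$
We consider their model potential $\phi=r\|\cdot\|$, and allow $r=0$ for comparison. Given a time step $h>0$, an extrapolation parameter $\sigma\ge0$, and viscous coefficients $\gamma_k\ge0$, set $\beta_k=1/(1+\gamma_k)$ and consider the following scheme.

> **(IDF): Inertial algorithm with Dry Friction**
>
> *Initialize*: $x_0,x_1\in\mathcal H$
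>
> $y_k=x_k+\sigma\beta_k(x_k-x_{k-1})$
>
> $x_{k+1}=x_k+h\operatorname{prox}_{h\beta_k\phi}\Big(\frac{\beta_k}{h}(x_k-x_{k-1})-h\beta_k\nabla f(y_k)\Big)$

It contains five algorithms of [1]:

| | $\sigma=0$ | $\sigma=1$ | $\sigma=1/h$ |
|---|---|---|---|
| $\gamma_k=h\gamma$ | (IPGDF) | (IPGDF-NF) | (IPGDF-NF-variant) |
| $\gamma_k=\alpha/k$ | | (IPGDF-NV) | (IPGDF-NV-variant) |

For the first row, it is proved in [1], under step size conditions and without convexity, that the iterates have finite length and converge to a point where $\|\nabla f\|\le r$. The second row is left open there. The experiments of [1, Section 7] count the iterations needed to make the gradient small, and suggest that dry friction reduces this number. We ask whether the gain exists in the worst case, and how large it can be.

Take $x_0=x_1$, and let $N_\varepsilon$ be the first index $k\geq1$ such that $\|\nabla f(y_k)\|\le\varepsilon$. We use either of the two usual classes of problems:
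$$f(x_1)-\inf f\le\Delta,\quad \kappa:=\frac{L\Delta}{\varepsilon^2};\qquad\text{or}\qquad \operatorname{dist}(x_1,\operatorname{argmin}f)\le R,\quad\kappa:=\frac{LR}{\varepsilon}.\tag{1.1}$$

**Definition 1.1** *The parameters of* (IDF) *are admissible if $(\gamma_k)$ is nonincreasing and $Lh^2(1+\sigma)\le4$.*

The parameters may depend on $L,\varepsilon,\Delta,R$. The restriction on $h$ is mild: without damping, the scheme is already unstable on $\frac L2\|\cdot\|^2$ when $Lh^2(1+2\sigma)>4$. When $\mathcal H$ is infinite-dimensional, our results are the following.

a) For all admissible parameters, the worst-case value of $N_\varepsilon$ is at least $c\kappa^{3/5}$. If $r=0$, it is at least $c\kappa^{2/3}$.

b) For (IPGDF-NV) with $\alpha=3$, $Lh^2=1/2$ and $r=\varepsilon/2$, we have $N_\varepsilon\le C\kappa^{3/5}$ for $\kappa\geq2$.

The study of (HBDF) goes back to Adly, Attouch and Cabot [3] and Cabot [6]. For later algorithmic developments, see [2], [4], [13]. These works mainly concern convergence and finite stabilization. For suitable parameters, the length estimate of [1, Theorem 2.1] yields $N_\varepsilon=O(\kappa)$. We know of no earlier sharp complexity bound for (IDF) with dry friction.

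For Nesterov's method without dry friction, the bound $O((LR/\varepsilon)^{2/3})$ is due to Kim and Fessler [8], see also [15]. Du [7] recently proved its exact tightness, using a function built from a spherical polytope. The case $r=0$ of a) gives the same order, without the exact constant, for every nonincreasing damping and for both classes (1.1). For general first-order methods the optimal order is $\kappa^{1/2}$ [10]. It is attained by OGM-G [9], preceded in the second class by an accelerated method [12]. Thus $3/5$ lies strictly between the optimal exponent and the exponents accessible to nonincreasing viscous damping alone.

We will use the notation
$$v_k=x_{k+1}-x_k,\qquad s_k=\|v_k\|,\qquad g_k=\nabla f(y_k).$$
For $\varrho>0$, replacing $x_k$ by $x_k/(h^2\varrho)$ and $f$ by $f(h^2\varrho\,\cdot)/(h^2\varrho^2)$ transforms $(h,L,r,\varepsilon)$ into $(1,Lh^2,r/\varrho,\varepsilon/\varrho)$. It leaves $\sigma$, $\gamma_k$ and $\kappa$ unchanged. When $h=1$, the definition of the proximal mapping shows that $v_k$ is the unique solution of
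$$(1+\gamma_k)v_k-v_{k-1}+ru_k+g_k=0,\qquad u_k\in\partial\|\cdot\|(v_k).\tag{1.2}$$
Here $\|u_k\|\le1$, $v_k=s_ku_k$ and $\langle u_k,v_k\rangle=s_k$.

Section 2 contains the lower bound, and section 3 the matching upper bound. A Lyapunov estimate needed for the second class in (1.1) is proved in the appendix.

## 2 A lower bound for all admissible parameters

We first prescribe the velocities, then read the gradients from (1.2), and finally construct a convex function with these gradients.

### 2.1 A slowly turning trajectory

The trajectory accelerates along a line until it reaches a speed $S$. It then turns constantly into new dimensions, by an angle of order $1/S$ per step. The force needed to turn keeps the gradient large. Convexity will require the slope along the trajectory to decrease fast enough, which we obtain from a concave speed profile.

**Lemma 2.1** *Let $N,m\ge1$ be integers, let $r\in[0,1]$, and let $(\gamma_k)$ be nonnegative and nonincreasing. Set*
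$$S_0=\max\big\{(320\,mN)^{1/2},\ (320\,mrN^2)^{1/3}\big\}.$$
*There exist $n\in\{1,\dots,N\}$, unit vectors $u_1,\dots,u_N$ in $\mathbb R^N$, and speeds $0<s_k\le S_0+2$ such that the vectors*
$$v_0=0,\qquad v_k=s_ku_k,\qquad g_k=v_{k-1}-(1+\gamma_k)v_k-ru_k$$
*have the following properties.*

(i) *For $k\le n$, we have $u_k=u_n$ and $g_k=-2u_n$. Moreover $s_1\le\dots\le s_n$.*

(ii) *For $k\le N$, we have $1.7\le\|g_k\|\le4$ and $\|v_k-v_{k-1}\|\le4$.*

(iii) *For $n\le k<j\le N$ and $i\in\{k,j\}$,*
$$\langle g_j-g_k,v_i\rangle\ge\frac{\sqrt m}{10}\,\|g_j-g_k\|.$$

**Proof.** a) *The speeds.* Starting from $s_0=0$, define $s_k=\beta_k(s_{k-1}+2-r)$ up to the first index $n$ such that $s_n\ge S_0$ or $n=N$. Since $(\beta_k)$ is nondecreasing, induction gives $0\le s_k-s_{k-1}\le2$. Taking $u_1=\dots=u_n$ gives (i), and (ii) for $k\le n$. If $n=N$, the proof is complete.

Suppose that $n<N$, and set $S=s_n$. From $S_0\le S\le2N$ we get $m\le N/80$ and $S\ge160m$. For $n<k\le N$, define
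$$s_k=S\Big(1-\frac{k-n}{20N}-\frac{(k-n)^2}{20N^2}\Big)\in[0.9S,S].$$
Set $d_k=s_k-s_{k-1}$ and $a_k=r+\gamma_ks_k+d_k$. Then $a_n=2$, $d_n\ge0$, and
$$-d_k=\frac{S\,(N+2(k-n)-1)}{20N^2}\in\Big[\frac S{20N},\frac{3S}{20N}\Big]\qquad\text{for }k>n.$$
Let $n\le k<j\le N$ and $\tau=j-k$. Since $\gamma_j\le\gamma_k$, we have
$$a_k-a_j\ge d_k^++\tau\Big(\frac{\gamma_kS}{20N}+\frac S{10N^2}\Big),\qquad \max\{|a_k|,|a_j|\}\le d_k^++\gamma_kS+r+\frac{3S}{20N}.$$
The choice of $S_0$ gives $16m/S^2\le1/(20N)$ and $16mr/S^2\le S/(20N^2)$. Comparing the two estimates term by term, we obtain
$$\frac{16m\tau}{S^2}\max\{|a_k|,|a_j|\}\le a_k-a_j.\tag{2.1}$$
We also have $-0.3\le a_k\le2$ for $k\geq n$, and
$$S(a_n-a_j)\ge\frac{S^2}{20N}\ge16m\qquad\text{for }j>n.\tag{2.2}$$

b) *The directions.* Take orthonormal vectors $e_*,e_{-m},\dots,e_{N+m}$, and let $\chi(t)=\max\{-m,\min\{t,m\}\}$. For $n\le k\le N$, set
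$$u_k=\nu e_*+\frac1S\sqrt{\frac2m}\ \sum_{l=-m}^{N+m}\chi(k-l)\,e_l .$$
The squared norm of the second term is independent of $k$, and is at most $2m(N+2m+1)/S^2<1$. So we can choose $\nu$ such that all the $u_k$ are unit vectors. They span a space of dimension at most $N$.

For $k>n$, set
$$w_k:=S(u_k-u_{k-1})=\sqrt{\frac2m}\sum_{l=k-m}^{k+m-1}e_l,\qquad\text{so that}\qquad\langle w_k,w_j\rangle=4\Big(1-\frac{|j-k|}{2m}\Big)^+.$$
In particular, $\|w_k\|=2$ and $\sum_j\langle w_k,w_j\rangle\le8m$. Since $\|u_k\|=\|u_{k-1}\|$, we also have $S\langle w_k,u_k\rangle=2$.

With $w_n=0$ and $b_k=s_{k-1}/S$, we have for $k\ge n$
$$g_k=-a_ku_k-b_kw_k,\qquad v_k-v_{k-1}=d_ku_k+b_kw_k.\tag{2.3}$$
For $k>n$, the numbers $b_k$ decrease and lie in $[0.9,1]$. The component of $g_k$ orthogonal to $u_k$ then has norm $b_k\sqrt{4-4/S^2}\ge1.7$. The upper bounds in (ii) follow directly from (2.3).

c) *Proof of* (iii). Fix $n\le k<j\le N$ and $i\in\{k,j\}$, and set $\tau=j-k$. We have
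$$1-\langle u_k,u_j\rangle=\frac1{2S^2}\Big\|\sum_{l=k+1}^jw_l\Big\|^2\le\frac{4m\tau}{S^2}.$$
Therefore, by (2.1),
$$\langle a_ku_k-a_ju_j,u_i\rangle\ge\tfrac34(a_k-a_j).\tag{2.4}$$
Set $q=4\sum_{t=1}^\tau(1-\frac t{2m})^+$, so that $q\ge2\min\{\tau,m\}$. Expanding $u_j-u_k$ gives
$$S\langle w_j,u_k\rangle\le2-q,\qquad\text{and}\qquad S\langle w_k,u_j\rangle=2+q\quad\text{if }k>n.$$
Hence $S\langle b_kw_k-b_jw_j,u_i\rangle$ is at least $0.9q$ if $k>n$, and at least $-2$ if $k=n$.

Define $\mu=\min\{\tau,m\}$ if $k>n$, and $\mu=m$ if $k=n$. Using (2.4), and also (2.2) when $k=n$, we get
$$S\langle g_j-g_k,u_i\rangle\ge\Omega:=\tfrac12S(a_k-a_j)+\mu.\tag{2.5}$$

We claim that $\sqrt m\,\|g_j-g_k\|\le8\Omega$. If $\mu=m$, this follows from $\|g_j-g_k\|\le8$. Otherwise $k>n$ and $\mu=\tau$, and (2.3) gives
$$\begin{aligned}\|g_j-g_k\|&\le(a_k-a_j)+2\|u_j-u_k\|+\|w_j-w_k\|+2(b_k-b_j)\\&\le(a_k-a_j)+\frac{4\tau}S+2\sqrt{\frac\tau m}+\frac\tau N\ \le\ (a_k-a_j)+\frac{7\tau}{\sqrt m}.\end{aligned}$$
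Since $\sqrt m\le S$, the claim follows. Together with (2.5) and $s_i\ge0.9S$, it gives (iii). ■

### 2.2 Construction of the objective function

Property (iii) is a monotonicity inequality with a margin. This margin will absorb both the extrapolation and the smoothing. The passage from such inequalities to a function uses Rockafellar's construction [14] followed by a Moreau envelope, as in smooth convex interpolation [17].

**Theorem 2.1** *There is a universal constant $C$ with the following property. Let $L,\varepsilon>0$, $0\le r\le\varepsilon$ and $1\le N\le\dim\mathcal H$, with $N$ an integer. Suppose that the parameters of* (IDF) *are admissible, and set*
$$K=N^{3/2}+(r/\varepsilon)^{1/3}N^{5/3}.$$
*Then there is a convex function $f:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient such that*
$$\operatorname{dist}(0,\operatorname{argmin}f)\le C\frac{\varepsilon}LK,\qquad f(0)-\min f\le C\frac{\varepsilon^2}LK,$$
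*and such that the sequence generated by* (IDF) *from $x_0=x_1=0$ satisfies*
$$\|\nabla f(y_k)\|>\varepsilon\qquad\text{for }k=1,\dots,N.$$
*If $\sigma\in\{0,1\}$, then also $\|\nabla f(x_k)\|>\varepsilon$ for $k=1,\dots,N$.*

**Proof.** By scaling, assume that $h=\varepsilon=1$. Then $L(1+\sigma)\le4$. Apply Lemma 2.1 with $m=\lceil(4000/L)^2\rceil$, and embed $\mathbb R^N$ in $\mathcal H$. Define
$$x_{k+1}=x_k+v_k,\qquad y_k=x_k+\sigma\beta_kv_{k-1},\qquad z_k=y_k-\frac{40}Lg_k.$$

a) Let us show that, for $2\le i\le N$ and $1\le k\le N$,
$$\langle g_i-g_k,z_i-z_{i-1}\rangle\ \begin{cases}\ge0&\text{if }k<i,\\ \le0&\text{if }k\ge i.\end{cases}\tag{2.6}$$
Suppose first that $i\le n$. By Lemma 2.1 (i),
$$z_i-z_{i-1}=v_{i-1}+\sigma(\beta_iv_{i-1}-\beta_{i-1}v_{i-2})$$
is a nonnegative multiple of $u_n$. The scalar product in (2.6) vanishes for $k\le n$. For $k>n$ it is nonpositive, by Lemma 2.1 (iii) applied to the pair $(n,k)$.

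Suppose now that $i>n$. We have $\beta_lv_{l-1}=v_l+\beta_l(g_l+ru_l)$ for every $l$, and the last term has norm at most $5$. Hence
$$\|z_i-z_{i-1}-v_i\|\le|\sigma-1|\,\|v_i-v_{i-1}\|+10\sigma+\frac{320}L\le\frac{376}L\le\frac{\sqrt m}{10}.$$
Then (2.6) follows from Lemma 2.1 (iii) and the Cauchy-Schwarz inequality. For $k<n$ we use $g_k=g_n$.

b) Set $F_1=0$ and $F_i=F_{i-1}+\langle g_i,z_i-z_{i-1}\rangle$. Summing (2.6) over $\min\{j,k\}<i\le\max\{j,k\}$ gives
$$F_j\ge F_k+\langle g_k,z_j-z_k\rangle\qquad\text{for all }j,k.$$
Consequently, the convex function
$$F(z)=\max\Big\{\min_kF_k,\ \max_k\big(F_k+\langle g_k,z-z_k\rangle\big)\Big\}$$
satisfies $F(z_k)=F_k$ and $g_k\in\partial F(z_k)$. It is $4$-Lipschitz, and attains its minimum at one of the points $z_k$.

Let $f$ be its Moreau envelope of index $40/L$:
$$f(y)=\min_z\Big\{F(z)+\frac L{80}\|y-z\|^2\Big\}.$$
Then $f$ is convex and $4$-Lipschitz, has the same minimizers as $F$, and has an $L/40$-Lipschitz gradient. Since $y_k=z_k+\frac{40}Lg_k$, we have $\nabla f(y_k)=g_k$. By (1.2), the points $x_k,y_k$ are those generated by (IDF), and $\|\nabla f(y_k)\|\ge1.7$.

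If $\sigma=0$, then $x_k=y_k$. If $\sigma=1$, then $x_1=y_1$ and $\|x_{k+1}-y_k\|\le5$, so that $\|\nabla f(x_{k+1})\|\ge1.7-5L/40>1$.

c) By Lemma 2.1 (ii), $\|v_k\|\le4N$. Since $L\le4$, $\sigma\le4/L$ and $m^{1/3}\le m^{1/2}\le C/L$, we obtain
$$\|z_k\|\le N(S_0+2)+4\sigma N+\frac{160}L\le\frac CL\big(N^{3/2}+r^{1/3}N^{5/3}\big).$$
This bounds the distance from $0$ to $\operatorname{argmin}f$. The bound on $f(0)-\min f$ follows because $f$ is $4$-Lipschitz. ■

**Remark 2.1** Taking $r>\varepsilon$ does not help. For $f=\frac L2\|\cdot\|^2$ and $\varepsilon<L\|x_1\|\le r$, the sequence starting from rest never moves, so $N_\varepsilon=+\infty$.

## 3 The Nesterov algorithm with dry friction attains the bound

We now consider (IPGDF-NV), that is, $\sigma=1$ and $\gamma_k=\alpha/k$ with $\alpha\ge0$. In sections 3.1 and 3.2 we assume that $h=r=1$ and $L\le1$. The initial velocity is arbitrary. For an interval $J$ of positive integers, we write $|J|$ for its cardinality and $\ell(J)=\sum_{k\in J}s_k$.

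### 3.1 Energy estimates

Set
$$G_k=g_k+u_k,\qquad H_k=\nabla f(x_{k+1})+u_k,\qquad E_k=\tfrac12s_{k-1}^2+f(x_k)-\inf f,$$
and
$$D_k=\frac{\beta_k}2\|H_k\|^2+s_k+\frac12(s_k^2-s_{k-1}^2)+\frac{\gamma_k}2(s_k^2+\beta_ks_{k-1}^2).\tag{3.1}$$
By (1.2), $x_{k+1}=y_k-\beta_kG_k$. In particular,
$$\|H_k-G_k\|\le L\|G_k\|.\tag{3.2}$$

**Lemma 3.1** *For $1\le k\le j$, we have $E_{k+1}\le E_k-s_k$ and*
$$\sum_{i=k}^j\big(D_i+\langle g_k,v_i\rangle\big)\le0.\tag{3.3}$$

**Proof.** Since $f$ is convex and $\nabla f$ is $1/\beta_k$-Lipschitz, we have [11, Theorem 2.1.5]
$$f(y_k)\ge f(x_{k+1})+\langle\nabla f(x_{k+1}),y_k-x_{k+1}\rangle+\frac{\beta_k}2\|\nabla f(x_{k+1})-g_k\|^2.$$
Substitute $\nabla f(x_{k+1})=g_k+H_k-G_k$, and use $f(y_k)\le f(z)+\langle g_k,y_k-z\rangle$. For all $z\in\mathcal H$, this gives
$$f(x_{k+1})\le f(z)+\langle g_k,x_{k+1}-z\rangle+\frac{\beta_k}2\big(\|G_k\|^2-\|H_k\|^2\big).\tag{3.4}$$
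From $v_k+\beta_kG_k=\beta_kv_{k-1}$ we get
$$\langle G_k,v_k\rangle+\frac{\beta_k}2\|G_k\|^2=\frac{\beta_k}2s_{k-1}^2-\frac1{2\beta_k}s_k^2.$$
So (3.4) can be rewritten as
$$f(x_{k+1})\le f(z)+\langle g_k,x_k-z\rangle-D_k.$$
The choice $z=x_k$ gives $f(x_k)-f(x_{k+1})\ge D_k$, which implies the energy inequality. The choice $z=x_{j+1}$, combined with $f(x_{k+1})-f(x_{j+1})\ge\sum_{i=k+1}^jD_i$, gives (3.3). ■

Inequality (3.3) compares each gradient with all later iterates. Comparisons of this kind are used in the analysis of OGM-G [9], and underlie the noncausal multipliers of Zames and Falb [18]. A first consequence is that the speed cannot greatly exceed its past average.

**Lemma 3.2** *There is a constant $C$, depending only on $\alpha$, such that for every interval $J=[a,b]$ and every $k\in J$,*
$$(k-a+1)s_k\le C\ell(J).$$

**Proof.** Write $\ell=\ell(J)$. Let $j\in J$ maximize $(j-a+1)s_j$, and denote the maximum by $B$. We may assume that $j>a$. Set $W_k=\langle v_{k-1},x_{j+1}-x_k\rangle$. For $a<k\le j$, (3.3) and (1.2) give
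$$\tfrac12(s_j^2-s_{k-1}^2)\le\langle(1+\gamma_k)v_k-v_{k-1},x_{j+1}-x_k\rangle\le W_{k+1}-W_k+s_k^2+\gamma_ks_k\ell.$$
Multiply by $k-a$ and sum. Since $W_{j+1}=0$, the terms in $W$ contribute $-\sum_{k=a+1}^jW_k\le\ell^2$. Using $(k-a)\gamma_k\le\alpha$, we obtain
$$\tfrac18B^2\le(1+\alpha)\ell^2+\tfrac32B\ell,$$
which gives $B\le C\ell$. ■

### 3.2 A trajectory with large gradients is long

**Proposition 3.1** *Let $\delta>0$, and let $J$ be a finite interval with $|J|\ge2$ such that $\|H_k\|\ge\delta$ for all $k\in J$. Then*
$$\ell(J)\ge c\,|J|^{5/3},$$
*where $c>0$ depends only on $\alpha$ and $\delta$.*

**Proof.** Here $c,C$ denote positive constants depending only on $\alpha,\delta$. Replace $J$ by a subinterval with at least two elements which minimizes $\eta:=\ell(J)/|J|^{5/3}$. Write $n=|J|$, and let $b$ be the last element of $J$. We show that $\eta$ cannot be small.

a) *Choice of the scales.* By (3.2) and (1.2),
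$$\delta\le2\|G_k\|\le2(1+\alpha)(s_k+s_{k-1})\qquad\text{for }k\in J.$$
Hence $\ell(J)\ge cn$, that is, $\eta n^{2/3}\ge c$. Thus $n$ is large when $\eta$ is small.

Split $J$ into consecutive intervals $J_0,\dots,J_4$, each with at least $n/6\ge2$ elements. By Lemma 3.2, there is a constant $C_1$ such that $S:=C_1\eta n^{2/3}$ satisfies $S\ge1$ and $s_k\le S$ for $\max J_0\le k\le b$. The minimality of $\eta$ and the definition of $S$ give
$$\ell(J_p)\ge cnS\quad(0\le p\le4),\qquad \frac{S^3}{n^2}\le C\eta^3,\qquad\frac Sn\le C\eta.\tag{3.5}$$
Set $I=J_1\cup J_2\cup J_3$. For $k\in I$ we have $k\ge n/6$, hence $\gamma_k\le C/n\le1$.

b) *Averages along the future path.* We discount the future at a rate proportional to the distance travelled. Set $\Lambda=4S^2$ and, for $\max J_0\le k\le b$,
$$\theta_k=\frac{s_k}\Lambda,\qquad\omega_{k,i}=\prod_{l=k}^{i-1}(1-\theta_l),\qquad\pi_k=\omega_{k,b+1}.$$
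Note that $\theta_k\le\frac14$ and $\theta_ks_k\le\frac14$. Define
$$T_k=\sum_{i=k}^b\omega_{k,i},\qquad X_k=\sum_{i=k}^b\omega_{k,i}v_i,\qquad Q_k=\sum_{i=k}^b\omega_{k,i}s_i^2,$$
with $X_{b+1}=0$ and $Q_{b+1}=0$. Then
$$X_k=v_k+(1-\theta_k)X_{k+1},\qquad Q_k=s_k^2+(1-\theta_k)Q_{k+1}.\tag{3.6}$$
Since $\omega_{k,i}\theta_i=\omega_{k,i}-\omega_{k,i+1}$, we have $\sum_{i=k}^b\omega_{k,i}s_i=\Lambda(1-\pi_k)$. Therefore $\|X_k\|\le\Lambda$ and $0\le Q_k\le S\Lambda$. The two quantities
$$A_k=\Lambda-\langle u_k,X_{k+1}\rangle,\qquad M_k=\langle v_k,X_{k+1}\rangle-Q_k$$
thus satisfy $A_k\ge0$ and $|M_k|\le8S^3$.

For $k\in I$, (3.5) and the inequality $e^{-t}\le2/t^2$ give
$$\pi_k\le e^{-\ell(J_4)/\Lambda}\le CS^2/n^2\le C\eta^3/S.$$
For small $\eta$, it follows that
$$\Lambda\pi_k\le C\eta^3S,\qquad T_k\ge\Lambda(1-\pi_k)/S\ge2S.\tag{3.7}$$

c) *Growth of $M_k$.* We claim that, for small $\eta$ and all $k\in I$,
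$$(1+\gamma_k)M_k-M_{k-1}\ge cS+\tfrac14A_k.\tag{3.8}$$
The weights $\omega_{k,i}$ are nonnegative and nonincreasing in $i$. Abel summation in (3.3), together with (1.2), gives
$$\sum_{i=k}^b\omega_{k,i}D_i-\langle u_k,X_k\rangle\le(1+\gamma_k)\langle v_k,X_k\rangle-\langle v_{k-1},X_k\rangle.\tag{3.9}$$
By (3.6), the right-hand side equals
$$(1+\gamma_k)(M_k+Q_k+\theta_ks_kA_k)-M_{k-1}-Q_{k-1}.\tag{3.10}$$
On the left-hand side, we treat the four terms of (3.1) in turn. All sums run over $k\le i\le b$.

The first term contributes at least $cT_k$, because $\beta_i\|H_i\|^2\ge\delta^2/(1+\alpha)$.

For the dry friction term, (3.6) gives
$$\sum\omega_{k,i}s_i-\langle u_k,X_k\rangle=(1-\theta_k)A_k-\Lambda\pi_k.$$

For the kinetic term, sum by parts, and then use $\frac12s_i^2\ge s_{k-1}s_i-\frac12s_{k-1}^2$ and $\sum\omega_{k,i}\theta_i\le1$:
$$\frac12\sum\omega_{k,i}(s_i^2-s_{i-1}^2)\ge\frac12\sum\omega_{k,i}\theta_is_i^2-\frac12s_{k-1}^2\ge\theta_{k-1}Q_k-s_{k-1}^2=Q_k-Q_{k-1}.$$

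In the viscous term, the coefficient of $s_i^2$, for $k\le i<b$, is
$$\frac{\omega_{k,i}}2\Big(\frac\alpha i+(1-\theta_i)\frac\alpha{i+1+\alpha}\Big)\ge\omega_{k,i}\Big(\gamma_k-C\frac{i-k+1}{n^2}-C\frac{\theta_i}n\Big).$$
The coefficients of $s_{k-1}^2$ and $s_b^2$ are nonnegative. Moreover $\gamma_ks_b^2\le CS^2/n$, $\sum\omega_{k,i}\theta_is_i^2\le S^2$, and
$$\sum\omega_{k,i}(i-k+1)s_i^2\le S\Lambda\sum(i-k+1)(\omega_{k,i}-\omega_{k,i+1})\le S\Lambda T_k.$$
So the viscous term contributes at least $\gamma_kQ_k-CS^3T_k/n^2-CS^2/n$.

Insert these four estimates and (3.10) in (3.9). The terms in $Q$ cancel. Using (3.5) and (3.7), we are left with
$$(1+\gamma_k)M_k-M_{k-1}\ge(c-C\eta^3)T_k-C\eta S+\big(1-\theta_k-(1+\gamma_k)\theta_ks_k\big)A_k.$$
The coefficient of $A_k$ is at least $\frac14$, and $T_k\ge2S$. This proves (3.8).

d) *The averages of $M_k$ are small.* Summing (3.8) over $I$, and using $|M_k|\le8S^3$ and $\sum_I\gamma_k\le C$, we get $\sum_IA_k\le CS^3$. On the other hand, (3.6) gives the identity
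$$\frac{\theta_k}{1-\theta_k}(M_k+s_kA_k)=Q_k-Q_{k+1}.$$
Hence, for $p=1$ and $p=3$,
$$\Big|\sum_{k\in J_p}\frac{\theta_k}{1-\theta_k}M_k\Big|\le CS^3,\qquad\text{while}\qquad\sum_{k\in J_p}\frac{\theta_k}{1-\theta_k}\ge\frac{\ell(J_p)}\Lambda\ge\frac{cn}S.$$
So there exist $k_1\in J_1$ and $k_3\in J_3$ such that $M_{k_1}\ge-CS^4/n$ and $M_{k_3}\le CS^4/n$.

For $k_1\le k\le k_3$, set $\Pi_k=\prod_{l=k_1+1}^k(1+\gamma_l)$, so that $1\le\Pi_k\le C$. By (3.8), $\Pi_kM_k$ increases by at least $cS$ at each step. Since $k_3-k_1\ge n/6$, we obtain
$$cnS\le\Pi_{k_3}M_{k_3}-M_{k_1}\le CS^4/n.$$
With (3.5), this gives $c\le S^3/n^2\le C\eta^3$, which is impossible for small $\eta$. ■

### 3.3 Complexity of the algorithm

We return to the original variables, and set $E_1=\frac1{2h^2}\|x_1-x_0\|^2+f(x_1)-\inf f$.

**Theorem 3.1** *Let $f:\mathcal H\to\mathbb R$ be convex and bounded from below, with $L$-Lipschitz gradient. Let $(x_k)$ be generated by* (IPGDF-NV) *with $\phi=r\|\cdot\|$, $r>0$, $\alpha\ge0$ and $Lh^2\le1$. Let $\varepsilon>r$. The following properties hold, with $C$ depending only on $\alpha$ and $\varepsilon/r$.*

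(i) *We have $\sum_{k\ge1}\|x_{k+1}-x_k\|\le E_1/r$. The limit $x_\infty$ satisfies $\|\nabla f(x_\infty)\|\le r$, and it is reached in finitely many steps if this inequality is strict.*

(ii) *We have $\|\nabla f(x_{k+1})\|\le\varepsilon$ for some index*
$$k\le2+C\Big(\frac{E_1}{h^2r^2}\Big)^{3/5}.$$

(iii) *If $\alpha\ge3$, $x_0=x_1$ and $\operatorname{dist}(x_1,\operatorname{argmin}f)\le R$, then $\|\nabla f(x_{k+1})\|\le\varepsilon$ for some index*
$$k\le C\Big(1+\frac R{h^2r}\Big)^{3/5}.$$

*If $Lh^2\le\frac12$, the indices in* (ii) *and* (iii) *can be chosen so that also $\|\nabla f(y_k)\|\le\varepsilon$.*

**Proof.** By scaling, assume that $h=r=1$.

(i) The length estimate follows from Lemma 3.1. Then $v_k\to0$ and $y_k\to x_\infty$, so (1.2) gives $u_k\to-\nabla f(x_\infty)$. Hence $\|\nabla f(x_\infty)\|\le1$. If the inequality is strict, then $\|u_k\|<1$ for large $k$, which forces $v_k=0$.

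(ii) Set $\delta=(\varepsilon-1)/2$. If $\|H_k\|\ge\delta$ on an interval $J$ with first element $a$ and $|J|\ge2$, then Proposition 3.1 and Lemma 3.1 give $c|J|^{5/3}\le\ell(J)\le E_a$. Consequently, for every $a\ge1$,
$$\|H_k\|<\delta\quad\text{for some }k\le a+1+CE_a^{3/5}.\tag{3.11}$$
For this index, $\|\nabla f(x_{k+1})\|\le1+\delta\le\varepsilon$. If $L\le\frac12$, then (3.2) gives $\|G_k\|\le2\delta$, so that $\|g_k\|\le\varepsilon$. Taking $a=1$ proves (ii).

(iii) By Lemma A.1 in the appendix, $E_a\le C(1+R)$ for $a=\lceil\sqrt R\,\rceil+1$. Apply (3.11) with this value of $a$. ■

**Remark 3.1** The condition $\varepsilon>r$ is necessary. Take $\mathcal H=\mathbb R$, and start from rest in the middle of a fixed interval on which $f$ has slope $r+t$, with $t>0$. As long as $y_k$ stays in this interval, $s_k\le h^2tk$. So the number of steps needed to reach $|f'|\le r$ tends to infinity as $t\to0$.

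### 3.4 The exact exponent

**Theorem 3.2** *Let $\mathcal H$ be infinite-dimensional, and consider either of the classes* (1.1) *of convex problems with $L$-Lipschitz gradient, with $\kappa\ge2$ and $x_0=x_1$. There are universal constants $c,C>0$ such that*
$$c\,\kappa^{3/5}\le\inf_{\text{parameters}}\ \sup_{(f,x_1)}N_\varepsilon\le C\,\kappa^{3/5},$$
*where the infimum is over all $r\ge0$ and all admissible $h,\sigma,(\gamma_k)$. If the infimum is restricted to $r=0$, it is at least $c\,\kappa^{2/3}$.*

**Proof.** The upper bound is Theorem 3.1 with $\alpha=3$, $Lh^2=\frac12$ and $r=\varepsilon/2$.

For the lower bound, Remark 2.1 allows us to assume that $r\le\varepsilon$. With the notation of Theorem 2.1, let $N\ge0$ be the largest integer such that $CK\le\kappa$. Then $\sup N_\varepsilon\ge N+1$, by that theorem if $N\ge1$ and trivially otherwise. The maximality of $N$ gives
$$N+1\ge c\min\big\{\kappa^{2/3},\ (\varepsilon/r)^{1/5}\kappa^{3/5}\big\},$$
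where the second term is $+\infty$ if $r=0$. Both lower bounds follow. ■

## 4 Conclusion, perspective

For smooth convex functions, dry friction with threshold proportional to the target accuracy brings the complexity of (IPGDF-NV) down to $\kappa^{3/5}$. No admissible choice of parameters achieves this with viscous damping alone, which gives a worst-case counterpart to the numerical observations of [1]. No admissible choice of parameters improves the exponent either.

The lower bound uses a dimension as large as the number of iterations, so the exponent in fixed dimension remains open. We have also treated only the potential $r\|\cdot\|$, and the case of $r\|\cdot\|_1$, used in [1] for the Lasso problem, requires a separate study. Finally, for $\sigma\notin\{0,1\}$ our lower bound concerns only the gradients evaluated by the algorithm. We have not proved it for the gradients at the points $x_k$.

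## A Auxiliary results

The next estimate adapts the Lyapunov function of Su, Boyd and Candès [16]. The friction force is treated as a perturbation, in the manner of [5].

**Lemma A.1** *In the setting of section 3.1, assume that $\alpha\ge3$, $x_0=x_1$, and $\|x_1-x^*\|\le R$ for some minimizer $x^*$. Then, for $a=\lceil\sqrt R\,\rceil+1$, we have $E_a\le C(1+R)$, where $C$ depends only on $\alpha$.*

**Proof.** Set $e_k=f(x_k)-f(x^*)$ and
$$\zeta_k=(\alpha-1)(x_k-x^*)+kv_{k-1},\qquad V_k=k(k+1)e_k+\tfrac12\|\zeta_k\|^2.$$
By (1.2), $\zeta_{k+1}-\zeta_k=-kG_k$. Add (3.4) with $z=x^*$, multiplied by $k(\alpha-1)$, to (3.4) with $z=x_k$, multiplied by $k(k+1)$. Since $(k+\alpha)\beta_k=k$, we get
$$\begin{aligned}k(k+\alpha)e_{k+1}-k(k+1)e_k&\le k\langle g_k,\zeta_{k+1}\rangle+\frac{k^2}2\|G_k\|^2\\&=\tfrac12\|\zeta_k\|^2-\tfrac12\|\zeta_{k+1}\|^2-k\langle u_k,\zeta_{k+1}\rangle.\end{aligned}$$
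As $\alpha\ge3$ and $k(k+3)\le(k+1)(k+2)$, this implies
$$\frac{k+3}{k+1}V_{k+1}\le\frac{k+2}kV_k+(k+2)\sqrt{2V_{k+1}}.$$
Let $V=\max_{k\le a}V_k$. Summation gives $V\le3V_1+Ca^2\sqrt V$. Since $V_1\le CR^2\le Ca^4$, we obtain $V\le Ca^4$, and hence $e_a\le Ca^2$.

Finally, $\zeta_1=(\alpha-1)(x_1-x^*)$ and
$$(k+\alpha)(x_{k+1}-x^*)=(k+1)(x_k-x^*)+\zeta_{k+1}.$$
By induction, $(\alpha-1)\|x_k-x^*\|\le\sqrt{2V}$ for $k\le a$. The definition of $\zeta_a$ then gives $as_{a-1}\le2\sqrt{2V}$. Therefore $E_a\le Ca^2\le C(1+R)$. ■

## References

[1] S. Adly, H. Attouch, *Finite convergence of proximal-gradient inertial algorithms with dry friction damping*, preprint hal-02388038 (2019).

[2] S. Adly, H. Attouch, *First-order inertial algorithms involving dry friction damping*, Math. Program., 193 (2022), pp. 405–445.

[3] S. Adly, H. Attouch, A. Cabot, *Finite time stabilization of nonlinear oscillators subject to dry friction*, in Nonsmooth Mechanics and Analysis, Adv. Mech. Math., 12, Springer (2006), pp. 289–304.

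[4] S. Adly, *Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization*, arXiv:2608.22612 (2026).

[5] H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, *Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity*, Math. Program., 168 (2018), pp. 123–175.

[6] A. Cabot, *Stabilization of oscillators subject to dry friction: finite time convergence versus exponential decay results*, Trans. Amer. Math. Soc., 360 (2008), pp. 103–121.

[7] Y. Du, *When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method*, arXiv:2608.26719 (2026).

[8] D. Kim, J. A. Fessler, *Generalizing the optimized gradient method for smooth convex minimization*, SIAM J. Optim., 28 (2018), pp. 1920–1950.

[9] D. Kim, J. A. Fessler, *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl., 188 (2021), pp. 192–219.

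[10] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] Y. Nesterov, A. Gasnikov, S. Guminov, P. Dvurechensky, *Primal-dual accelerated gradient methods with small-dimensional relaxation oracle*, Optim. Methods Softw., 36 (2021), pp. 773–810.

[13] L. T. Nguyen, A. Eberhard, X. Yu, C. Li, *Fast gradient algorithm with dry-like friction and nonmonotone line search for nonconvex optimization problems*, arXiv:2608.05653 (2026).

[14] R. T. Rockafellar, *Characterization of the subdifferentials of convex functions*, Pacific J. Math., 17 (1966), pp. 497–510.

[15] B. Shi, S. S. Du, M. I. Jordan, W. J. Su, *Understanding the acceleration phenomenon via high-resolution differential equations*, Math. Program., 195 (2022), pp. 79–148.

[16] W. Su, S. Boyd, E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method*, J. Mach. Learn. Res., 17 (2016), pp. 1–43.

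[17] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[18] G. Zames, P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6 (1968), pp. 89–108.
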